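# Consistency of Prior Knowledge for Consecutive Positives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo and Zhang express prior knowledge of the positives on a clone map by prescribing the expectations of overlap polynomials, and they assume that suitable values are given. We ask which values can be prescribed. We treat pairwise knowledge of range $r$, that is, the expected number of positives and the expected number of pairs of positives at each distance $1,\dots,r$. The closure of the set of values attained by some prior on some library is a polyhedral cone. We prove that this cone has $2^{\Theta(r^2)}$ facets and extreme rays, and that generating it by periodic positive sets requires period $2^{\Theta(r)}$. When $r$ is part of the input, membership in the cone is PSPACE-complete. The corresponding statements hold for the classical polytope of autocorrelations of stationary binary sequences. For a library of given size $n$, deciding whether a prior exists is PSPACE-complete if $n$ is written in binary and NP-complete if it is written in unary. In contrast, if every $O(\varepsilon^{-2}\log r)$ of the values can be attained together, then all can be attained up to $\varepsilon$ times the expected number of positives. For arbitrary sets of prescribed distances, the factor $\log r$ is necessary.

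**Index Terms**—pooling experiment, consecutive positive, overlap polynomial, maximum entropy, realizability, autocorrelation polytope, PSPACE-completeness.

## 1 Introduction

Group testing goes back to Dorfman [5]. In its application to DNA library screening, clones are combined into pools, and the clones containing a given sequence, called positives, are inferred from the outcomes of the pools. On a clone map the clones overlap and are linearly ordered, so that positives tend to lie close together. Balding and Torney [2] and Colbourn [4] used this to design smaller experiments. More recently, Lau et al. [11] studied Ising priors and Ravi and Shomorony [19] studied Markov priors for group testing.

### 1.1 Prior Knowledge and Overlap Polynomials

Luo and Zhang [12] start from a few expected counts instead of a complete prior. They introduce overlap polynomials, prescribe their expectations, and decode the pools with the maximum-entropy distribution subject to these constraints. Their example uses the numbers of positives, of pairs at distances 1 and 2, and of consecutive triples. Their Assumption 1 states that appropriate values have been supplied.

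Not every list of values is the list of expectations of a distribution. If it is not, there is no prior with which to decode. On a map of deeper coverage, a clone overlaps its $r$ successors, and the most economical knowledge consists of one pair count for each distance up to $r$. It is then natural to ask how many conditions Assumption 1 contains, and whether they can be checked.

### 1.2 Realizability of Correlations

Characterizing the covariances of stationary binary processes is an old problem; see McMillan [14]. The work closest to ours is that of Martins de Carvalho and Clark [13]. They showed that the autocorrelations up to a given lag form a polytope generated by sequences of bounded period, and tabulated its vertices and supporting hyperplanes up to dimension five. Kuna et al. [10] gave general necessary and sufficient conditions for realizing pair correlations, in terms of all nonnegative quadratic polynomials. Goldstein et al. [8] treated the case in which the whole distribution on an interval is given. Hu et al. [9] bounded the number of vertices of related translation-invariant polytopes, for fixed range, independently of the system size.

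Hardness is known in other settings. Pitowsky [18] proved NP-completeness when each pair of variables has its own prescribed correlation. In two dimensions and over large alphabets, related problems are undecidable [8], [20]. Orlin [16] proved PSPACE-completeness of periodic constraint problems, in which a period contains many distinguishable variables. In our problem there is one bit per clone and one number per distance, and all $r+1$ numbers are prescribed.

To our knowledge, neither the growth of this polytope with $r$ nor the complexity of its membership problem has been determined. Theorem 6 determines the growth up to constant factors in the exponent, and Theorem 8 determines the complexity. Theorem 9 shows that approximate consistency is far simpler. The lower bounds are asymptotic in $r$, and we do not optimize their constants.

## 2 Stochastic Models

This section defines consistency and relates finite libraries to periodic sets. Throughout the paper, lemmas are proved in the appendices.

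### 2.1 Consistent Prior Knowledge

We identify the library with $[n]=\{1,\dots,n\}$. For a finite set $P\subset\mathbb Z$ with indicator $x$, put
$$D_j(P)=\sum_i x_ix_{i+j},\qquad D(P)=(D_0(P),\dots,D_r(P)).$$
Thus $D_0(P)=|P|$, and $D_0,D_1,D_2$ are the first three polynomials of [12]. A vector $d=(d_0,\dots,d_r)$ is **$n$-consistent** if some random subset $P$ of $[n]$ satisfies
$$\mathbb E[D_j(P)]=d_j,\qquad j=0,\dots,r. \tag{I}$$

A maximum-entropy prior subject to (I) exists exactly in this case. In [12], its Lagrange multipliers are sought by maximizing
$$f(\theta)=-\theta\cdot d-\ln\sum_{P\subseteq[n]}e^{-\theta\cdot D(P)}. \tag{II}$$
This function differs from $\min_P\theta\cdot(D(P)-d)$ by at most $n\ln2$. By the separation theorem, it is bounded above if and only if $d$ is $n$-consistent.

### 2.2 Large Libraries

For a periodic set $X\subseteq\mathbb Z$, let $\rho_j(X)$ be the density of $X\cap(X-j)$, and let $\rho(X)=(\rho_0(X),\dots,\rho_r(X))$. Translation and reflection of $X$ do not change $\rho(X)$. Define
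$$\mathcal P_r=\operatorname{conv}\{\rho(X):X\text{ periodic}\},\qquad \mathcal C_r=\operatorname{cone}\mathcal P_r .$$

**Property 1** ([13]; [8, Theorem 6]). *$\mathcal P_r$ is the set of vectors $(\mathbb E[x_0x_j])_{j=0}^r$ of stationary $\{0,1\}$-valued processes. It is the convex hull of the vectors $\rho(X)$ for which $X$ has period at most $2^r$.*

The origin $\rho(\emptyset)$ is a vertex of $\mathcal P_r$, and $\mathcal C_r$ is the cone at this vertex. It describes sparse positives in the following sense. Put $u=(2r+1,1,\dots,1)$.

**Lemma 1.** *Every $n$-consistent vector belongs to $\mathcal C_r$. Conversely, let $d\in\mathcal C_r$ and $0<\eta\le1/(2r+3)$. Then $d+\eta u$ is $n$-consistent whenever $n>r$ and $n\ge(2r+1)2^{2r+1}d_0/\eta$.*

Hence $\mathcal C_r$ is the closure of the set of vectors that are $n$-consistent for some $n$, and each of its interior points is $n$-consistent for all large $n$. It has dimension $r+1$, since it contains $D(\{1\})$ and all $D(\{1,1+j\})$.

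### 2.3 Complete Windows

The example of [12] is special. Let $t$ be the expected number of consecutive triples. The expected numbers of the words $111,110,101,010,100$ in the indicator of $P$ are
$$t,\quad d_1-t,\quad d_2-t,\quad d_0-2d_1+t,\quad d_0-d_1-d_2+t,$$
and $011,001$ occur as often as $110,100$. By the extension theorem for intervals [8, Theorem 1], the nonnegativity of these five numbers describes the corresponding cone.

In the same way, fewer than $2^{r+1}$ inequalities suffice when the counts of all $2^r$ shapes of diameter at most $r$ are prescribed. We shall see that keeping only the pairs greatly increases the number of conditions.

## 3 Encoding of Letter Sequences

This section shows that pair counts can force a positive set to spell a sequence of letters.

Let $A=\{0,\dots,s-1\}$ be an alphabet, $s\ge2$, and put
$$g(a)=a+2sa^2,\qquad H=8s^3,\qquad q=22H.$$
Then $0\le g(a)<H/4$. For $a\ne b$, the number $g(b)-g(a)=(b-a)(1+2s(a+b))$ determines $(a,b)$: its residue modulo $2s$ gives $b-a$, and then $a+b$ follows. This is the standard device of labeling by a Sidon set.

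Encode a periodic sequence $z\in A^{\mathbb Z}$ by
$$E(z)=\bigcup_{t\in\mathbb Z}\{qt,\ qt+6H,\ qt+13H+g(z_t)\}. \tag{III}$$
Let $p(a)$ be the density of the $t$ with $z_t=a$. Let $p_j(a,b)$ be the density of the $t$ with $z_t=a$ and $z_{t+j}=b$. The numbers $p(a)$ and $p_j(a,b)$, $1\le j\le R$, are the *frequencies of range $R$*.

TABLE 1 lists the positive distances that can occur in (III). Different rows give different distances. Also, $q\rho_0(E(z))=3$.

TABLE 1: Distances in $E(z)$

| Distance $i$ | $q\rho_i(E(z))$ |
|---|---|
| $jq+6H,\ jq+16H\quad(j\ge0)$ | $1$ |
| $jq+7H+g(a),\ jq+13H+g(a)\quad(j\ge0)$ | $p(a)$ |
| $jq+9H-g(a),\ jq+15H-g(a)\quad(j\ge0)$ | $p(a)$ |
| $jq+g(b)-g(a)\quad(j\ge1,\ a\ne b)$ | $p_j(a,b)$ |
| $jq\quad(j\ge1)$ | $2+\sum_ap_j(a,a)$ |

Together with $p_j(a,a)=p(a)-\sum_{b\ne a}p_j(a,b)$, the table gives the following.

**Property 2.** *If $r\ge Rq+H$, the frequencies of range $R$ are linear functions of $\rho(E(z))$. If $r\le Rq+H$, then $\rho(E(z))$ is an affine function of the frequencies of range $R$.*

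Call a class of nonempty periodic sets **facial** if it consists of all nonempty periodic $X$ with $\rho(X)\in F$, for some face $F$ of $\mathcal C_r$. These vectors $\rho(X)$ then generate $F$. A face of a face is a face, so we have a *cutting rule*: if a linear form in $\rho$ is nonnegative on a facial class, the members on which it vanishes form a facial class.

**Lemma 2.** *Let $r\ge2q$. The translates of the sets $E(z)$ and $-E(z)$, with $z\in A^{\mathbb Z}$ periodic, form a facial class. Every period of $E(z)$ is $q$ times a period of $z$.*

Now distinguish one letter $\square$, called the blank. Let $\mathbf p(z)$ be the vector of those frequencies of range $R$ that do not involve $\square$, and put
$$Q(A,R)=\operatorname{conv}\{\mathbf p(z):z\text{ periodic}\}.$$
The omitted frequencies are obtained by subtraction from their marginal sums. For $r=Rq+H$, TABLE 1 therefore gives an explicit affine map $\Phi$ with $\rho(E(z))=\Phi(\mathbf p(z))$. The coefficients of $q\Phi$ are integers bounded by a polynomial in $s$.

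**Lemma 3.** *Let $R\ge2$ and $r=Rq+H$. For every real vector $\mathbf p$,*
$$\mathbf p\in Q(A,R)\iff\Phi(\mathbf p)\in\mathcal P_r\iff\Phi(\mathbf p)\in\mathcal C_r .$$

## 4 The Number of Consistency Conditions

This section counts the facets and extreme rays of $\mathcal C_r$. A projection can have more facets than the original polyhedron, so we need to identify a face exactly. The face comes from the zonotope
$$Z_N=\Big\{\sum_{v\in\{0,1\}^N}y(v)\,(1,v):\ 0\le y(v)\le1\Big\}\subset\mathbb R^{N+1}. \tag{IV}$$
This is the convex hull of the Chow parameters [3] of all Boolean functions of $N$ variables.

**Lemma 4.** *Let $q$ be the constant of Section 3 for $s=96$. Let $r\ge6q$ and $N=\lfloor r/q\rfloor-2$. Then $\mathcal C_r$ has a face $F$ whose section $\{d\in F:d_0=3/q\}$ is affinely isomorphic to $Z_N$. Every nonempty periodic $X$ with $\rho(X)\in F$ has least period greater than $2^N$.*

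**Lemma 5.** *For $N\ge4$ and $M=\lfloor(N-1)/3\rfloor$, the polytope $Z_N$ has at least $2^{M^2}$ facets and at least $2^{M^2}$ vertices.*

The vertices of $Z_N$ correspond to threshold functions, whose number is classically known to be $2^{\Theta(N^2)}$ [15]. We include a short proof that covers facets as well.

**Theorem 6** (Counting Theorem). *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $r$.*

*(a) The numbers of facets and extreme rays of $\mathcal C_r$, and of facets and vertices of $\mathcal P_r$, all lie between $2^{cr^2}$ and $2^{r^2+O(r\log r)}$.*

*(b) Some extreme ray of $\mathcal C_r$, and some vertex of $\mathcal P_r$, is generated by no periodic set of period less than $2^{cr}$. Period at most $2^r$ always suffices.*

*Proof.* By Lemmas 4 and 5, the face $F$ has $2^{\Omega(r^2)}$ facets and extreme rays. Its extreme rays are extreme rays of $\mathcal C_r$, and each of its facets is its intersection with a facet of $\mathcal C_r$. Each facet of $\mathcal C_r$ gives a facet of $\mathcal P_r$, and each extreme ray contains a nonzero vertex of $\mathcal P_r$. This proves the lower bounds in (a). Any extreme ray of $F$ proves the first assertion of (b), and the second is Property 1.

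It suffices to prove the upper bounds for $\mathcal P_r$. Consider the integer vectors $(T,T\rho(X))\in[0,2^r]^{r+2}$, where $X$ has period $T\le2^r$. There are at most $(2^r+1)^{r+2}$ of them, which bounds the number of vertices.

For facets we use the volume argument that Bárány gave for 0/1-polytopes (see [21]). Let $G$ be the convex hull of these integer vectors and the origin. Its cone at the origin is the cone over $\{1\}\times\mathcal P_r$, so $G$ has at least as many facets as $\mathcal P_r$. Triangulate $G$ using its vertices. Each simplex has volume at least $1/(r+2)!$, so there are at most $(r+2)!\,2^{r(r+2)}$ simplices. Each facet of $G$ contains a facet of a simplex. Thus $G$ has at most $(r+3)!\,2^{r(r+2)}$ facets. ∎

A linear form in $\rho(X)$ is the energy density of a translation-invariant Ising chain with a field and pair couplings of range $r$. Theorem 6 therefore also says that the zero-temperature phase diagram of these chains has $2^{\Theta(r^2)}$ full-dimensional regions. In some of them, every periodic ground state has period $2^{\Omega(r)}$.

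## 5 Deciding Consistency

This section determines the complexity of checking (I). The range $r$ is part of the input, and $d$ is a rational vector.

A reduction must write down *every* pair count, although the counts of a solution to a hard problem are not known in advance. We overcome this in two steps. The frequencies involving one special letter are fixed by permuting colors, as in the zero-knowledge proof for graph coloring [7]. The unknown frequencies are then raised to known values by mixing in sequences that are almost entirely blank.

**Lemma 7.** *Given $A$, $R\ge2$ and $\mathbf p$, it is PSPACE-hard to decide whether $\mathbf p\in Q(A,R)$. This remains true when the entries of $\mathbf p$ lie in $[0,1]$ and have a common denominator written in unary.*

**Theorem 8** (Hardness Theorem).

*(a) Deciding whether $d\in\mathcal C_r$, and deciding whether $d\in\mathcal P_r$, are PSPACE-complete, even when all numerators and denominators are written in unary.*

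*(b) Deciding whether $d$ is $n$-consistent is PSPACE-complete when $n$ and $d$ are written in binary.*

*(c) The problem in (b) is NP-complete when $n$ is written in unary.*

*Proof.* By Carathéodory's theorem, a positive answer is witnessed by at most $r+2$ generators. These are integer vectors $(T,T\rho(X))$ with $T\le2^r$ in (a), and vectors $D(P)$ with $P\subseteq[n]$ in (b) and (c). A generator can be produced by guessing the set one bit at a time, storing only the first $r$ bits, the latest $r$ bits and the counters. Linear programming then checks the weights. Savitch's theorem places all the problems in PSPACE. For unary $n$, the sets themselves form a certificate of polynomial size.

(a) Apply $\Phi$ to the instances of Lemma 7 and use Lemma 3. The range $r=Rq+H$ and all numerators and denominators are polynomially bounded.

(b) Take an instance $d$ constructed in (a), and scale it to an integer vector, so that $d_0\ge1$. The cone $\mathcal C_r$ is generated by integer vectors with entries in $[0,2^r]$. By Cramer's rule, it is defined by inequalities $\ell\cdot d\ge0$ with integer coefficients of absolute value at most $\Delta=r!\,2^{r^2}$. Put
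$$\eta=\frac1{(3r+2)\Delta},\qquad n=\frac{(2r+1)2^{2r+1}d_0}{\eta}.$$
These numbers have polynomially many bits. If $d\in\mathcal C_r$, then $d+\eta u$ is $n$-consistent by Lemma 1. Otherwise some defining inequality has $\ell\cdot d\le-1$, and
$$\ell\cdot(d+\eta u)\le-1+\eta(3r+1)\Delta<0.$$
Then $d+\eta u\notin\mathcal C_r$, so it is not $n$-consistent.

(c) Pitowsky [18] proved that membership in
$$\mathrm{COR}(s)=\operatorname{conv}\{(x_ax_b)_{a\le b}:x\in\{0,1\}^A\}$$
is NP-complete. Given $\pi=(\pi_{ab})$, take $r=5H$ and $n=r+1$, and number the clones $0,\dots,r$. Put $\gamma_a=2H+g(a)$, and define $d=d(\pi)$ by
$$d_0=2+\sum_a\pi_{aa},\qquad d_r=1,\qquad d_{\gamma_a}=d_{r-\gamma_a}=\pi_{aa},\qquad d_{g(b)-g(a)}=\pi_{ab}\quad(a<b),$$
with all other entries zero. This affine map is injective. It sends the vertex given by $x$ to $D(P_x)$, where $P_x=\{0,r\}\cup\{\gamma_a:x_a=1\}$. So $d(\pi)$ is $n$-consistent if $\pi\in\mathrm{COR}(s)$.

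Conversely, let a random set $P$ realize $d(\pi)$. Almost surely $0,r\in P$, and only the listed distances occur. For any other $i\in P$, both $i$ and $r-i$ are listed, so $i$ has the form $\gamma_a$ or $r-\gamma_a$. The two forms cannot occur together, because $r-\gamma_a-\gamma_b\in(H/2,H]$ is not listed. Thus $P$ is some $P_x$ or its mirror image. Injectivity gives $\pi\in\mathrm{COR}(s)$. ∎

By Section 2.1, parts (b) and (c) also give the complexity of deciding whether the objective (II) is bounded above. Moreover, $E(z)$ has no two adjacent points. Hence the hardness in (a) persists if runs of positives are required to have bounded length, as in the multi-$d$-consecutive property of [12].

## 6 Approximate Consistency

This section shows that a substantial inconsistency is always visible on few distances.

Let $J\subseteq[r]$, and suppose that $d_0>0$ and the values $d_j$, $j\in J$, are given. We say that $I\subseteq J$ is **$\varepsilon$-attainable** if some $d'\in\mathcal C_r$ has $d'_0=d_0$ and $|d'_j-d_j|\le\varepsilon d_0$ for all $j\in I$. The error is measured against the expected number of positives, so the notion is meaningful however sparse they are.

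**Theorem 9** (Sampling Theorem).

*(a) Let $0<\varepsilon\le1$ and $k=\lceil18\varepsilon^{-2}\ln(17r)\rceil$. If every subset of $J$ of size at most $k$ is $0$-attainable, then $J$ is $\varepsilon$-attainable.*

*(b) For all sufficiently large $r$, there are $J\subseteq[r]$ and values such that every subset of $J$ of size at most $(\ln r)/20$ is $0$-attainable, but $J$ is not $\varepsilon$-attainable for any $\varepsilon<1/8$.*

The proof combines Maurey's sampling argument [17] with a union bound over frequencies, as for random abelian Cayley graphs [1].

*Proof.* Normalize $d_0=1$, and let $\mathcal B=\{d'\in\mathcal C_r:d'_0=1\}$, a compact convex set. If $X$ has period $T$ and its indicator has normalized Fourier coefficients $\hat x(h)$, then
$$\rho_j(X)=\sum_{h=0}^{T-1}|\hat x(h)|^2\cos(2\pi jh/T).$$
So each $d'\in\mathcal B$ has the form $d'_j=\int\cos(j\omega)\,d\mu(\omega)$ for a probability measure $\mu$.

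Let $\Omega$ consist of $7r$ equally spaced points on the circle. By Bernstein's inequality, a trigonometric polynomial $\tau$ of degree at most $r$ satisfies $\|\tau\|_\infty\le\max_\Omega|\tau|+(\pi/7)\|\tau\|_\infty$. Consequently, for all $\lambda\in\mathbb R^J$ and $d'\in\mathcal B$,
$$\Big|\sum_{j\in J}\lambda_jd'_j\Big|\le2\max_{\omega\in\Omega}\Big|\sum_{j\in J}\lambda_j\cos j\omega\Big|. \tag{V}$$

(a) Since single distances are $0$-attainable, $0\le d_j\le1$. Suppose that $J$ is not $\varepsilon$-attainable. By separation, there is $\ell\in\mathbb R^J$ with $\|\ell\|_1=1$ and $\ell\cdot(d-d')>\varepsilon$ for all $d'\in\mathcal B$. Here inner products are taken over $J$.

Draw $k$ distances independently, choosing $j$ with probability $|\ell_j|$. Let $\ell'$ be the average of the corresponding unit vectors, each multiplied by the sign of $\ell_j$. For a fixed $w\in[-1,1]^J$, Hoeffding's inequality gives
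$$\Pr\big[|(\ell'-\ell)\cdot w|>\varepsilon/3\big]\le2e^{-k\varepsilon^2/18}\le\frac2{17r}.$$
Apply this to $d$ and to the $7r$ vectors $(\cos j\omega)_j$, $\omega\in\Omega$. As $2(7r+1)<17r$, some $\ell'$ makes all these deviations at most $\varepsilon/3$. By (V),
$$\ell'\cdot(d-d')>\varepsilon-\frac\varepsilon3-\frac{2\varepsilon}3=0\qquad\text{for all }d'\in\mathcal B.$$
Thus the support of $\ell'$, which has size at most $k$, is not $0$-attainable. This is a contradiction.

(b) Put $m=\lceil1024\ln r\rceil$ and $k=\lfloor(\ln r)/20\rfloor$. Draw $j_1,\dots,j_m,j'_1,\dots,j'_m$ independently and uniformly from $[r]$. By Hoeffding's inequality,
$$\max_{\omega\in\Omega}\Big|\frac1m\sum_i(\cos j_i\omega-\cos j'_i\omega)\Big|\le\frac18 \tag{VI}$$
fails with probability at most $14re^{-m/512}\le14/r$.

There are at most $(8em/k)^k\le r^{0.66}$ nonzero vectors in $\{0,\pm1,\pm2\}^{2m}$ with support of size at most $k$, for large $r$. Each is a linear relation among the drawn numbers with probability at most $1/r$. We may therefore fix a draw that satisfies (VI) and has no such relation. In particular, the drawn numbers are distinct. Let $J$ be their set, and prescribe $d_{j_i}=1/2$ and $d_{j'_i}=0$.

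Let $I\subseteq J$ have size at most $k$, and let $P$ be the set of subset sums of $I\cap\{j_1,\dots,j_m\}$. These sums are distinct. Two of them differ by $j\in I$ only when one subset is obtained from the other by adding $j$. Hence $D_j(P)/|P|=d_j$ for all $j\in I$, and $I$ is $0$-attainable.

On the other hand, (V) and (VI) give $m^{-1}\sum_i(d'_{j_i}-d'_{j'_i})\le1/4$ for all $d'\in\mathcal B$. The value at $d$ is $1/2$. So each $d'\in\mathcal B$ differs from $d$ by at least $1/8$ at some distance in $J$. ∎

For $J=[r]$, the proof of (a) uses only the inequalities $0\le d_j\le d_0$ and at most $(2r)^k$ inequalities $\ell'\cdot d\le d_0\max_{d'\in\mathcal B}\ell'\cdot d'$. Thus, for fixed $\varepsilon$, a system of $2^{O(\log^2r)}$ valid inequalities describes $\mathcal C_r$ up to the error $\varepsilon d_0$.

## 7 Conclusion

For the four polynomials of [12], consistency on a large library comes down to five inequalities, apart from boundary cases. For pairwise knowledge of range $r$, it takes $2^{\Theta(r^2)}$ inequalities, and deciding whether they all hold is PSPACE-complete. A fixed relative tolerance reduces the number to $2^{O(\log^2r)}$.

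Our constant $c$ is very small, so Theorem 6 gives no information for the short ranges used in [12]. The correct constants in its exponents remain open. In particular, we do not know whether pair counts can force period $2^{(1-o(1))r}$.

## Appendix A: Proof of Lemma 1

For $P\subseteq[n]$ and $T=n+r$, we have $D(P)=T\rho(P+T\mathbb Z)$. This proves the first assertion.

For the second, write $d=\sum_i\lambda_i\rho(X_i)$, where $\lambda_i\ge0$ and each $X_i$ is nonempty with period at most $2^r$. Since $\rho_0(X_i)\ge2^{-r}$, we have $\sum_i\lambda_i\le2^rd_0$. Also,
$$|D_j(X_i\cap[n])-n\rho_j(X_i)|\le r+2^r\le2^{r+1}.$$
Therefore
$$d=\sum_i\frac{\lambda_i}nD(X_i\cap[n])+\zeta,\qquad\|\zeta\|_\infty\le\frac{2^{2r+1}d_0}n\le\frac\eta{2r+1}.$$
The remainder can be absorbed, because
$$\zeta+\eta u=\sum_{j=1}^r(\eta+\zeta_j)D(\{1,1+j\})+\Big(\eta+\zeta_0-2\sum_{j=1}^r\zeta_j\Big)D(\{1\}).$$
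These $r+1$ coefficients lie in $[0,2\eta]$, and $\sum_i\lambda_i/n\le\eta$. The total weight is at most $(2r+3)\eta\le1$. Give the remaining weight to the empty set. ∎

## Appendix B: Proof of Lemma 2

Let $S$ be the set of all distances in TABLE 1. Each member of $S$ is at distance less than $H/4$ from a number $kH$ with
$$k\bmod22\in\{0,6,7,9,13,15,16\}. \tag{B.1}$$

Start with all nonempty periodic sets, and apply the cutting rule to $\sum_{i\in[r]\setminus S}\rho_i$. In the remaining sets, every distance up to $r$ belongs to $S$. In particular, successive points are at least $6H$ apart, so each point has at most one other point within $9H$ to its right. Thus $\rho_0-\sum_{i=1}^{9H}\rho_i\ge0$ on this class. A second cut leaves the sets in which every gap between successive points is at most $9H$. All translates of the sets $\pm E(z)$ survive both cuts.

Let $X$ survive. Each gap is $6H$, $7H+g(a)$ or $9H-g(a)$, and we call its type 6, 7 or 9 accordingly. The sum of three successive gaps is at most $27H\le r$, so it belongs to $S$. It differs by less than $3H/4$ from $H$ times the sum of their types. Hence the sum of the types satisfies (B.1). As it lies between 18 and 27, it equals 22, and the types are $6,7,9$ in some order.

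The sequence of types therefore has period three. After a reflection if necessary, it reads $\dots,6,7,9,6,7,9,\dots$. Successive gaps $7H+g(a)$ and $9H-g(b)$ have their sum in $S$. The only member of $S$ within $H/4$ of $16H$ is $16H$ itself, so $a=b$. Hence $X$ is a translate of $\pm E(z)$ for some sequence $z$.

Finally, a period of $E(z)$ preserves the set $q\mathbb Z$ of left ends of gaps of type 6. It is therefore $q$ times a period of $z$. In particular, $z$ is periodic. ∎

## Appendix C: Proof of Lemma 3

The implications from left to right are immediate. Let $e_a$ and $e_{j,a,b}$ be the unit vectors of the coordinates $p(a)$ and $p_j(a,b)$, and put $W=2R+1$. Sequences of period $W$ with zero, one or two nonblank letters per period show that $Q(A,R)$ contains
$$0,\qquad\frac{e_a}W,\qquad\frac{e_a+e_b+e_{j,a,b}}W\qquad(a,b\ne\square,\ 1\le j\le R). \tag{C.1}$$
Hence $Q(A,R)$ has full dimension.

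By Property 2, there is a linear map $\Psi$ with $\Psi(\rho(E(z)))=\mathbf p(z)$. Let $F$ be the face of Lemma 2. The affine conditions
$$\Psi(\Phi(\mathbf p))=\mathbf p,\qquad\Phi(\mathbf p)\in\operatorname{span}F,\qquad\Phi(\mathbf p)_0=3/q$$
hold on $Q(A,R)$, and therefore for every $\mathbf p$.

Suppose that $\Phi(\mathbf p)\in\mathcal C_r$. Then it lies in $\mathcal C_r\cap\operatorname{span}F=F$, so it is a nonnegative combination of vectors $\rho(E(z))$. Comparing coordinate 0 shows that the weights sum to one. Applying $\Psi$ gives $\mathbf p\in Q(A,R)$. ∎

## Appendix D: Proof of Lemma 4

Put $L=N+1$, so that $Lq+H\le r\le2Lq$. By Property 2, the frequencies of range $L$ are linear in $\rho(E(z))$, and $\rho(E(z))$ is affine in the frequencies of range $2L$.

Write the 96 letters as $(f,\varphi,b,c,y)\in\{0,1\}\times\mathbb Z_6\times\{0,1\}^3$. The components are a flag, a phase, a bit, a carry and an output. Call a periodic sequence *admissible* if it obeys the following rules.

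1) The positions with $f_t=1$ form a coset of $L\mathbb Z$.
2) $\varphi_{t+1}=\varphi_t+f_{t+1}$.
3) If $f_t=1$, then $b_t=1$, and $c_t=1$ exactly when $\varphi_t=0$.
4) If $f_t=0$, then $c_t=c_{t-1}b_{t-1}$ and $b_{t+L}=b_t\oplus c_t$.
5) $y_t=0$ unless $f_t=1$ and $\varphi_t=3$.

*The admissible sequences give a face.* Start from the class of Lemma 2. Rules 2)–5) forbid certain letters and certain pairs of letters at distance 1 or $L$. Forbid also two flags at distance less than $L$, and cut by the sum of all forbidden frequencies. In the remaining sequences the density of flags is at most $1/L$, with equality exactly when 1) holds. Since $1=q\rho_0/3$, this inequality is linear in $\rho$, and we cut once more. Let $F$ be the resulting face.

*Their structure.* A *frame* consists of a flagged position $t$ and the next $N$ positions. Its *word* is $v=(b_{t+1},\dots,b_{t+N})$, read with the least significant bit first. The phase is constant on a frame and increases by one from each frame to the next.

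If the phase is nonzero, all carries vanish and the next frame has the same word. If the phase is zero, then $c_{t+i}=v_1\cdots v_{i-1}$, and the next word is $v+1$ modulo $2^N$. So the pair $(\varphi,v)$ runs through a single cycle of length $6\cdot2^N$.

The first four components of an admissible sequence are thus unique up to translation, and have least period $T=6L2^N$. With Lemma 2, this proves the assertion on periods. In each stretch of length $T$, the output is free at exactly one position for each word $v$, namely the first position of the frame with phase 3 and word $v$.

*Their frequencies.* For an admissible $z$, let $y(v)$ be the fraction of free positions with word $v$ at which the output is 1. Put
$$\chi(z)=\sum_vy(v)(1,v).$$
Every Boolean function $y$ occurs, so the convex hull of the vectors $\chi(z)$ is $Z_N$.

Consider a free position $t$ with word $v$. Its letter is $(1,3,1,0,y_t)$, which does not involve $v$. All other positions within distance $2L$ lie in frames of phases $1,\dots,5$ with the same word $v$, and their carries and outputs are zero. Each of their letters thus depends on at most one bit of $v$.

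Consequently, switching $y_t$ from 0 to 1 changes the count of any letter, or of any pair of letters at a given distance up to $2L$, by an affine function of $v$. Free positions are $6L$ apart, so these changes add. The frequencies of range $2L$, and hence $\rho(E(z))$, are therefore affine functions of $\chi(z)$.

Conversely, $\chi_0/T$ is the density of the $t$ with $y_t=1$. For $1\le i\le N$, $\chi_i/T$ is the density of the $t$ with $y_t=b_{t+i}=1$. So $\chi(z)$ is a linear function of $\rho(E(z))$. These two maps are mutually inverse between $Z_N$ and the convex hull of the $\rho(E(z))$ with $z$ admissible. That convex hull is $\{d\in F:d_0=3/q\}$. ∎

## Appendix E: Proof of Lemma 5

Name the coordinates of $v$ as $w$, $\alpha_0,\dots,\alpha_{M-1}$, $\beta_0,\dots,\beta_{M-1}$ and $\xi_1,\dots,\xi_{M'}$, where $M'=N-2M-1\ge M$. For $h\in\{0,\dots,2^M-1\}^{M'}$, define a linear form on $\mathbb R^{N+1}$ by
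$$\ell_h(v_0,v)=\sum_i2^i(\alpha_i-\beta_i)-w-\sum_kh_k\xi_k .$$
There are at least $2^{M^2}$ choices of $h$. The form $\ell_h$ vanishes at $(1,v)$ when the support of $v$ is one of
$$\emptyset,\qquad\{\alpha_i,\beta_i\},\qquad\{w,\alpha_i,\beta_0,\dots,\beta_{i-1}\},\qquad\{\xi_k\}\cup\{\alpha_i:\text{bit }i\text{ of }h_k\text{ is }1\}.$$

Any linear form vanishing at these points has coefficient zero at $v_0$. Its coefficient at $w$ determines in turn those at $\alpha_0,\beta_0,\alpha_1,\beta_1,\dots$, and then those at the $\xi_k$. So these generators span the hyperplane $\ker\ell_h$.

The face of $Z_N$ maximizing $\ell_h$ is a translate of the sum of the segments $[0,(1,v)]$ lying in $\ker\ell_h$. It is therefore a facet. Different $h$ give nonproportional forms, and hence different facets.

The form $\ell_h+v_0/2$ vanishes at no generator. In (IV) it is therefore maximized by a unique function $y$, the indicator of $\{v:\ell_h(1,v)\ge0\}$. This gives a vertex having no other representation in (IV). The indicator determines each $h_k$: take $w=0$, $\beta=0$ and $\xi$ equal to the $k$th unit vector, and vary $\alpha$. So different $h$ give different vertices. ∎

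## Appendix F: Proof of Lemma 7

Orlin [16] proved that dynamic 3-satisfiability is PSPACE-complete. The input is a 3-CNF formula $\psi(y,y')$ in two blocks of variables, and the question is whether an infinite sequence of assignments satisfies $\psi(y^t,y^{t+1})$ for all $t$. One-sided and two-sided sequences give the same answer, since some assignment must repeat.

Apply the usual reduction to 3-coloring [6] at every step $t$. Give each step its own triangle of reference colors. Join each vertex of this triangle to the two differently named vertices of the next triangle, so that all the triangles are colored alike. Number the vertices of step $t$ as $tL+1,\dots,tL+L-1$.

We obtain a graph $\Gamma$ on $\mathbb Z$, invariant under translation by $L$, in which the multiples of $L$ are isolated and edges join equal or adjacent steps. Deciding whether $\Gamma$ is 3-colorable is PSPACE-hard. If it is colorable, it has a periodic coloring, obtained by repeating the stretch between two equally colored steps.

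*The instance.* Put
$$B=\{1,\dots,L-1\}\times\mathbb Z_3,\qquad A=B\cup\{*,\square\},\qquad R=2L.$$
Call the coordinate $p_j((i,\gamma),(i',\gamma))$ a *conflict* if $\{i,i+j\}$ is an edge and $i'\equiv i+j\pmod L$. Call a coordinate *starred* if it involves $*$. Let $\sigma$ assign the following values to the starred coordinates, with congruences modulo $L$:
$$p(*)=\frac1L,\qquad p_j(*,*)=\frac1L\ \ (j\equiv0),$$
$$p_j(*,(i,\gamma))=\frac1{3L}\ \ (j\equiv i),\qquad p_j((i,\gamma),*)=\frac1{3L}\ \ (j\equiv-i).$$
All other values of $\sigma$ are zero.

Put $W=2R+1$, $K=2R|B|+1$ and $\delta=1/(1+WK|B|)$. Define $\mathbf p^*$ as follows:

- its starred coordinates are $\delta\sigma$;
- its conflicts are $0$;
- its other coordinates $p_j(a,b)$, with $a,b\in B$, are $\delta$;
- its coordinates $p(a)$, with $a\in B$, are $K\delta$.

All entries lie in $[0,1]$ and have the common denominator $3L/\delta$, which is polynomial in $L$.

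*If $\Gamma$ is 3-colorable, then $\mathbf p^*\in Q(A,R)$.* A periodic coloring $\kappa$ gives a sequence with $*$ at the multiples of $L$ and $(t\bmod L,\kappa(t))$ at every other $t$. Let $\bar{\mathbf p}$ be the average of the frequency vectors obtained from $\kappa$, $\kappa+1$ and $\kappa+2$. Its starred coordinates equal $\sigma$, and its conflicts are zero. Hence
$$\mathbf p^*=\delta\bar{\mathbf p}+\sum_{j=1}^R\sum_{a,b\in B}\lambda_{j,a,b}(e_a+e_b+e_{j,a,b})+\sum_{a\in B}\lambda_ae_a,$$
where $0\le\lambda_{j,a,b}\le\delta$ and
$$\lambda_a\ge K\delta-\delta-2R|B|\delta=0.$$
Summing the coordinates $p(a)$ over $a\in B$ shows that all the $\lambda$'s total at most $K|B|\delta$. Thus $\mathbf p^*$ is a nonnegative combination of $\bar{\mathbf p}$ and the points (C.1), with total weight at most $\delta+WK|B|\delta=1$. Since $0\in Q(A,R)$, we obtain $\mathbf p^*\in Q(A,R)$.

*If $\mathbf p^*\in Q(A,R)$, then $\Gamma$ is 3-colorable.* Every periodic sequence has nonnegative conflicts and satisfies
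$$p_L(*,*)\le p(*),\qquad\sum_{\gamma\in\mathbb Z_3}p_i(*,(i,\gamma))\le p(*)\quad(1\le i<L).$$
All these inequalities are equalities at $\mathbf p^*$. They are therefore equalities for every sequence of positive weight in a convex representation of $\mathbf p^*$.

One such sequence $z$ contains $*$, say at position 0. The first equality and periodicity put $*$ at every multiple of $L$. The other equalities give $z_t=(t\bmod L,\kappa(t))$ at all remaining positions, for some colors $\kappa(t)$. Every edge has length less than $R$, and $z$ has no conflict. Hence $\kappa$ is a proper coloring of $\Gamma$, the isolated vertices being colored arbitrarily. ∎
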